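# Valid Stabilizing Consensus on Ordered Opinions in Logarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ nodes that hold at most $k$ distinct opinions from a totally ordered set and store nothing else. In each round, an adaptive adversary overwrites up to $F$ nodes, possibly with new opinions. Every node then updates its opinion from a constant number of random samples. Almost all nodes should settle on a *valid* opinion, one that was present at the start.

The best published guarantee, by Ghaffari and Lengler, is $O(k\log n)$ rounds for $F=O(\sqrt n/k^{1.5})$, and it does not use the order. The median rule of Doerr et al. is much faster, but it has been regarded as non-valid even for polylogarithmic $F$.

We show that $O(\log n)$ rounds suffice in two regimes. First, for all $k\ge2$ and $1\le F\le\sqrt n$, the worst-case probability that the median rule fails to reach valid almost-consensus in $O(\log n)$ rounds is $\Theta(\min\{1,F\log k/\sqrt n\})$. This is polynomially small for every $k$ when $F\le n^{1/2-\gamma}$, for a constant $\gamma>0$. Second, for all constants $c$ and $\gamma>0$, we give a memoryless dynamics with constantly many samples that takes $O(\log n)$ rounds and fails with probability at most $n^{-c}$, whenever $kF\le n^{1/2-\gamma}$.

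## 1 Introduction and Related Work

The known analyses of simple consensus dynamics offer either speed or validity. Majority rules suppress the opinions that an adversary injects, but with $k$ opinions they need a number of rounds polynomial in $k$. The median rule takes polylogarithmic time, but it amplifies injected opinions. This paper shows that one can have both properties if opinions can be compared, as is the case for numbers or bit strings.

**The Model:** There are $n$ nodes, each holding an opinion from a totally ordered set $\Sigma$. The opinions present initially are *valid*, and there are at most $k$ of them, where $2\le k\le n$. A round has two steps.

1. An *$F$-bounded adversary*, with $F\ge1$, changes the opinions of at most $F$ nodes to arbitrary elements of $\Sigma$. It knows the entire past, but not the future random choices.
2. All nodes update simultaneously. Each uses the opinions of a constant number of nodes, sampled uniformly with replacement.

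Fix a constant $c\ge2$. A run *succeeds* if one valid opinion is held by all but $O(F+\log n)$ nodes at all times from round $O(\log n)$ to round $n^c$. This is the stabilizing almost-consensus of Becchetti et al. [2], with a logarithmic deadline. Throughout, $n$ is sufficiently large.

**The Median Dynamics:** Each node adopts the median of its own opinion and two samples [5]. Equivalently, it takes the majority of the three and breaks ties towards the middle one.

**The Race Dynamics:** This new rule has two integer parameters $m$ and $h$, where $10m$ divides $h$. Put $w=1/(10m)$ and $u_j=(j-\frac12)/m$. In each round, a node does the following.

1. *Tests.* For $j=1,\dots,m$, it draws $h$ fresh samples and sorts them. Test $j$ *returns* $x$ if positions $(u_j-w)h$ and $(u_j+w)h$ both contain opinion $x$. If they differ, the test fails. The node adopts the first opinion returned.
2. *Race step.* If all tests fail, it sorts $h$ fresh samples and splits the list into $m$ equal consecutive blocks. It picks a uniformly random block and adopts the median of three independent uniform entries of that block.

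### 1.1 Prior Analysis and Ours

**Prior Analysis:** Doerr et al. [5] proved that the median dynamics reaches almost-agreement on $k$ legal values in $O(\log k\log\log n+\log n)$ rounds, for $F\le\sqrt n$. Becchetti et al. [2, Sections 1.2 and 2] objected that it does not guarantee validity, even for polylogarithmic $F$. In their example, opinions 1 and 3 have $n/2$ supporters each, and the adversary gives opinion 2 to $\log n$ nodes. The injected opinion is then the median, and it grows exponentially.

They proved validity for the 3-majority dynamics instead, with $\tilde O(k^3)$ rounds for $F=O(\sqrt n/(k^{2.5}\log n))$. Ghaffari and Lengler [7], who set the median dynamics aside for the same reason, obtained $O(k\log n)$ rounds for $F=O(\sqrt n/k^{1.5})$. To our knowledge this is still the best published guarantee for memoryless dynamics; see also [12, Section 2.5].

> **Our Contribution:**
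>
> **Theorem 1.1.** Let $1\le F\le\sqrt n$ and $2\le k\le n$. For every initial configuration and every $F$-bounded adversary, the median dynamics succeeds with probability $1-O(F\log k/\sqrt n)$. If $|\Sigma|\ge 2k-1$, some initial configuration and adversary make it fail with probability $\Omega(\min\{1,F\log k/\sqrt n\})$.
>
> **Theorem 1.2.** For all constants $c\ge2$ and $0<\gamma<1/2$ there are constants $m$ and $h$ with the following property. If $kF\le n^{1/2-\gamma}$, then for every initial configuration and every $F$-bounded adversary, the race dynamics succeeds with probability at least $1-n^{-c}$.

Becchetti et al. require a failure probability of $n^{-\Omega(1)}$. Under that convention, Theorem 1.1 says that the median dynamics *is* valid, for every $k$ and all $F\le n^{1/2-\gamma}$. In particular, their attack works only with probability $O(\log n/\sqrt n)$.

Ghaffari and Lengler require a failure probability of at most $n^{-2}$. By the lower bound in Theorem 1.1, the median dynamics does not achieve this, but the race dynamics does. For $k\ge n^{2\gamma}$, Theorem 1.2 covers all $F\le\sqrt n/k^{1.5}$, and it reduces their $O(k\log n)$ rounds to $O(\log n)$. Neither dynamics needs to know $n$, $k$ or $F$.

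With constantly many samples, an opinion spreads by only a constant factor per round. The running time is therefore optimal for $k=n^{\Omega(1)}$. We do not know whether the condition on $kF$ in Theorem 1.2 can be substantially relaxed, and we have not optimized $h$, which is large.

### 1.2 Other Related Work

Without an adversary, Shimizu and Shiraga [12] determined the consensus times of 3-majority and 2-choices to be $\tilde\Theta(\min\{k,\sqrt n\})$ and $\tilde\Theta(k)$. D'Archivio [4] refined these bounds to every initial configuration.

Our use of an order cannot simply be dropped. By d'Amore et al. [3], every memoryless rule with constantly many samples that treats all opinions symmetrically needs $\Omega(\min\{k,\sqrt{n/\log n}\})$ rounds to reach consensus from a balanced start. Protocols with synchronized phases and extra memory reach polylogarithmic time [1, 8], but they are analyzed without our adversary. They also favor the plurality opinion, which our dynamics need not do.

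## 2 Analysis Intuition and Outline

Sort the $n$ current opinions, and call an index in this list a *rank*. A *cut* is a downward closed subset of $\Sigma$. Its *count* is the number of nodes whose opinion it contains. The *valid cuts* are the at most $2k$ sets $\{y:y<x\}$ and $\{y:y\le x\}$ with $x$ valid.

The letters $C$ and $a$ denote positive constants that may change between occurrences. *With high probability* (w.h.p.) means with probability $1-n^{-c'}$, where $c'$ can be made any constant by adjusting the hidden constants.

### 2.1 Intuition Based on a First-Order Analysis

Under the median dynamics, a cut with count $un$ has expected count $g(u)n$ after the update, where
$$g(u)=3u^2-2u^3,\qquad g(\tfrac12+y)=\tfrac12+\tfrac32y-2y^3 .$$
So ranks near $n/2$ are stretched by a factor $3/2$ per round, and $F$ nodes injected there multiply at this rate.

However, random fluctuations immediately displace these nodes from $n/2$ by about $\sqrt n$, and *the displacement grows at the same rate*. The injected opinion is swept out of the middle unless the displacement happens to be $O(F)$. This has probability about $F/\sqrt n$. The adversary can try again only while a valid cut is near the middle, which is the case for about $\log k$ rounds.

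The race dynamics runs $m$ copies of this stretching side by side, around the ranks $u_1n,\dots,u_mn$. The tests end all races as soon as one of them has a winner. A non-valid opinion starts with about $F$ nodes, so it can win only if *every* race is slow. A race is slow only if its fluctuation lands within about $F$ of a valid cut. This suggests a failure probability of about $(kF/\sqrt n)^m$. The main difficulty is that the tests couple the races, by an effect much larger than the fluctuations.

### 2.2 Analysis Outline

Properties (P1) to (P4) concern the median dynamics with $F\le\sqrt n$. Properties (P5) to (P7) concern the race dynamics with $kF\le n^{1/2-\gamma}$.

**Cuts Leave the Middle:** The *offset* of a cut is the distance of its count from $n/2$.

**Lemma 2.1 (Property (P1)).** *Fix a cut, and let $\delta_t$ be its offset at the end of round $t$.*

*(a) For $t\le n$, $\Pr[\delta_t<\min\{(5/4)^{t/2-1}\sqrt n,\ n/4\}]\le Ce^{-at}$.*

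*(b) Suppose $\delta_0\ge x\sqrt n$, where $22\le x\le\sqrt n/4$. With probability at least $1-Ce^{-ax^2}$, for all $t\le n$ the count is on its initial side of $n/2$ and $\delta_t\ge x\sqrt n$.*

*(c) There is $T=O(\log n)$ such that w.h.p., from round $T$ to round $n^c$, the count is either always $O(F+\log n)$ or always $n-O(F+\log n)$.*

We fix such a $T$, with $T\ge\log_2 n$.

**The Winning Rank:** The node of rank $v$ adopts the opinion of rank $R_v$, the median of $v$ and two uniform ranks. Let $R(s)$ be the $s$-th smallest of $R_1,\dots,R_n$. Then the new opinion of rank $s$ is the old opinion of rank $R(s)$. The maps $R$ of different rounds are independent, and their law does not depend on the configuration.

Put $\mu=\lceil n/2\rceil$. Let $\pi_j$ be the law of the image of $\mu$ under $j$ independent such maps. Without corruptions, $\pi_j(r)$ is the probability that the entry of rank $\mu$ after $j$ updates descends from the present entry of rank $r$.

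**Lemma 2.2 (Property (P2)).** *For $1\le j\le n$, $x\ge0$ and $S\subseteq\mathbb Z$,*
$$\pi_j\{r:|r-n/2|\ge x\sqrt n\}\le Ce^{-ax^2},\tag{1}$$
$$|\pi_j(S\pm1)-\pi_j(S)|\le C\big(\sqrt{\pi_j(S)/n}+1/n\big).\tag{2}$$

**A Potential:** At any moment, let $I$ be the set of ranks with a non-valid opinion. Let $j$ be the number of updates left until the end of round $T$, and define $\Phi=\pi_j(I)$.

Initially $\Phi=0$. By the definition of $\pi_j$, an update preserves $\Phi$ in conditional expectation. At the end of round $T$, $\Phi$ is the indicator of the event $\mathcal N$ that rank $\mu$ holds a non-valid opinion. Hence *$\Pr[\mathcal N]$ is the expected total change of $\Phi$ caused by corruptions*.

**Lemma 2.3 (Property (P3)).** *If all valid cuts have offset at least $\delta\ge0$, then corrupting one node increases $\Phi$ by at most $C(e^{-a\delta^2/n}/\sqrt n+1/n)$.*

**Lemma 2.4 (Property (P4)).** *If $|\Sigma|\ge2k-1$, some initial configuration and adversary achieve $\Pr[\mathcal N]=\Omega(\min\{1,F\log k/\sqrt n\})$.*

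*Proof of Theorem 1.1.* Let $\delta$ be the smallest offset of a valid cut during the corruptions of round $t+1$. These corruptions move each count by at most $\sqrt n$. So (P1a) and a union bound give $\mathbb E[e^{-a\delta^2/n}]\le\min\{1,Cke^{-a't}\}$, for a constant $a'>0$. By (P3),
$$\Pr[\mathcal N]\le\frac{CF}{\sqrt n}\sum_{t<T}\min\{1,Cke^{-a't}\}+\frac{CFT}{n}=O\Big(\frac{F\log k}{\sqrt n}\Big).$$

W.h.p., (P1c) holds for all valid cuts. Suppose rank $\mu$ holds a valid opinion $x$ at the end of round $T$. Then the two cuts of $x$ keep counts $O(F+\log n)$ and $n-O(F+\log n)$, so the run succeeds. If instead $\mathcal N$ occurs, the nearest valid cuts on either side confine the valid opinions to $O(F+\log n)$ nodes, so the run fails. The lower bound therefore follows from (P4). ∎

**Open and Locked Configurations:** We turn to the race dynamics. Fix $m>2(c+1)/\gamma$, and then a sufficiently large $h$. Let $X_t$ be the configuration after $t$ updates and the corruptions that follow them.

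The *mass* $p_J$ of a set $J\subseteq\Sigma$ is the fraction of nodes with an opinion in $J$. We write $\Psi_J$ for the probability that a node adopts an opinion in $J$. The mass of a cut $b$ is also called its *position* $z_b$. Opinion $x$ occupies the interval $I_x=(z_{\{y<x\}},z_{\{y\le x\}}]$.

- Opinion $x$ *touches* race $j$ if $I_x\supseteq[u_j-0.9w,u_j+0.9w]$. It *holds* race $j$ if $I_x\supseteq[u_j-1.1w,u_j+1.1w]$.
- A configuration is *open* if no race is touched, and *locked* if some race is held.
- An opinion is *small* if its mass is below $w$, and *large* otherwise. Small opinions touch no race.

A superscript $+$ refers to the next configuration. Put $\phi_0=(F+\log n)/n$. A run is *typical* if, in every round up to $n^c$,
$$p_J^+=\Psi_J\pm O\big(\sqrt{\Psi_J\log n/n}+\phi_0\big)\tag{3}$$
for every interval $J$ of $\Sigma$, for the set of non-valid opinions, and for the set of currently small opinions. A configuration distinguishes only $O(n^2)$ intervals, so by Chernoff's bound a run is typical w.h.p.

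**Lemma 2.5 (Property (P5)).** *With probability $1-O(n^{-c-1})$, there is $t=O(\log n)$ such that $X_t$ is not open and the non-valid opinions have mass $o(1)$ in $X_{t+1}$.*

**Lemma 2.6 (Property (P6)).** *In a typical run, a configuration that is not open is followed by a locked one. In particular, locked configurations stay locked.*

**Lemma 2.7 (Property (P7)).** *Start from a locked configuration. W.h.p., one of its large opinions is held by all but $O(F+\log n)$ nodes from $O(\log n)$ rounds later until round $n^c$.*

*Proof of Theorem 1.2.* By (P5) and (P6), within $O(\log n)$ rounds we reach a locked configuration in which all large opinions are valid. Now apply (P7). The total failure probability is $O(n^{-c-1})\le n^{-c}$. ∎

**Proof Styles:** The main work is in (P2), (P3) and (P5), which we prove in Section 3. The other properties are proved in Appendix A.

Several ideas come from elsewhere. Property (P1) is essentially the binary analysis of Doerr et al. [5], who also use the fact that the median commutes with monotone maps. Tracing opinions backwards and using a winning probability as a martingale are familiar from the voter model [9]. One step of (P2) hides a single variable among many, as in privacy amplification by shuffling [6]. The induction in (P5) is a noisy version of the invariant cone arguments of hyperbolic dynamics [10].

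## 3 Details of the Analysis: Proving the Main Properties

### 3.1 Properties (P2) and (P3)

*Proof of Lemma 2.2.* Let $W\sim\pi_j$. For (1) we may assume $44\le x\le\sqrt n/2$. Start with $n$ distinct opinions and no adversary. On each side of $n/2$, take a cut with offset between $x\sqrt n/2$ and $x\sqrt n-1$. If both stay on their sides, then $W$ lies between their initial counts. So (1) follows from (P1b).

For (2) we use the Hellinger distance $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. It is a metric, and it does not increase when the same randomized map is applied to both laws. Its square is subadditive over products and is at most $\mathbb E_P[(Q/P-1)^2]$.

It suffices to show that the laws of $W$ and $W-1$ are at distance $O(1/\sqrt n)$. Indeed, this gives $|\sqrt{\pi_j(S\pm1)}-\sqrt{\pi_j(S)}|=O(1/\sqrt n)$, which implies (2).

**Clipping the Ranks:** Let $q=\lfloor n/4\rfloor$, and let $\kappa(r)$ be the point of $[q,n-q]$ nearest to $r$. By (1), applying $\kappa$ changes $W$ or $W-1$ only with probability $e^{-\Omega(n)}$.

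Write $W=R(W')$, where $W'\sim\pi_{j-1}$ is independent of $R$. Then $\kappa(W)$ and $\kappa(W-1)$ are the $W'$-th smallest elements of the multisets $\{\kappa(R_v)\}_v$ and $\{\kappa(R_v-1)\}_v$. So it is enough to bound the distance between the laws of these two multisets. Let $P_v$ be the law of $\kappa(R_v)$, and let $Q_v$ be the law of $\kappa(R_v-1)$.

**Matching Node $v$ with Node $v+1$:** We have
$$\Pr[R_v\le r]=\begin{cases}(r/n)^2&\text{if } r<v,\\ 1-(1-r/n)^2&\text{if } r\ge v.\end{cases}$$
For $q\le r<n-q$, the probability $\Pr[R_{v+1}-1\le r]$ is given by the same two cases, with $(r+1)/n$ in place of $r/n$.

The point masses of $P_v$ at $q$, at $n-q$, and at $v$ if it lies between them, are $\Omega(1)$. They change by $O(1/n)$ on passing to $Q_{v+1}$. All other point masses are $\Theta(1/n)$ and change by $2/n^2$. Thus $Q_{v+1}/P_v=1+O(1/n)$ everywhere, and
$$H^2(P_1\otimes\dots\otimes P_{n-1},\ Q_2\otimes\dots\otimes Q_n)=O(1/n).$$

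**The Unmatched Node:** It remains to replace $P_n$ by $Q_1$, in the presence of independent variables with laws $P_1,\dots,P_{n-1}$. Note that $P_1=\dots=P_q$, and that $Q/P_1$ is bounded for $Q\in\{P_n,Q_1\}$.

Take $q$ variables of law $P_1$ and one of law $Q$, and shuffle them. This does not change their multiset. The likelihood ratio of the shuffled sequence with respect to $P_1^{\otimes(q+1)}$ is
$$\frac1{q+1}\sum_{i=1}^{q+1}\frac{Q(y_i)}{P_1(y_i)}.$$
Under $P_1^{\otimes(q+1)}$, this ratio has mean 1 and variance $O(1/n)$. So replacing $P_n$ by $P_1$, and then that $P_1$ by $Q_1$, moves the law of the multiset by $O(1/\sqrt n)$. The triangle inequality completes the proof. ∎

*Proof of Lemma 2.3.* Let $I$ and $I'$ be the sets of non-valid ranks before and after the corruption. They are determined by the counts of the valid cuts, each of which moves by at most one. So they agree outside $U=\{r:|r-n/2|\ge\delta-1\}$. By (1), $\pi_j(U)\le Ce^{-a\delta^2/n}$.

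In the sorted list, the corruption deletes one entry, inserts one, and shifts the entries in between by one place. Therefore
$$I'\cap U\subseteq S_0\cup(S_1\pm1)\cup S_2 .$$
Here $S_0$ and $S_1$ are disjoint subsets of $I\cap U$. The set $S_2\subseteq U$ has at most two elements: the rank of the inserted entry, and that of an entry shifted into $U$.

By (2), shifting $S_1$ gains at most $C(\sqrt{\pi_j(U)/n}+1/n)$. Applying (2) to a half-line contained in $U$ gives the same bound for $\pi_j(r)$, for each $r\in U$. Adding these terms proves the lemma. ∎

### 3.2 Property (P5)

We first collect estimates for one round of the race dynamics. The symbol $\eta$ denotes positive quantities that depend only on $m$ and $h$, and that tend to 0 as $h\to\infty$ with $m$ fixed. Its value may change between occurrences. We generate a sample by drawing a uniform *quantile* in $(0,1]$ and reading the opinion whose interval contains it.

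**The Race Step:** Define $G_0:[0,1]\to[0,1]$ by
$$G_0(u_j+y)=u_j+\tfrac32y-2m^2y^3\qquad\text{for } |y|\le5w.$$
This is a scaled copy of $g$ on each of $m$ equal intervals. The race step selects one of the $s$ smallest samples with probability $G_0(s/h)$. So the quantile it selects has distribution function $G(u)=\mathbb E[G_0(\mathrm{Bin}(h,u)/h)]$, which is the Bernstein polynomial of $G_0$.

The Bernstein polynomials of a $C^1$ function converge to it uniformly, together with their first derivatives. Their derivatives are bounded by the corresponding difference quotients of the function [11]. Since $0\le G_0'\le3/2$ and $G_0'$ is $6m$-Lipschitz, we get
$$|G-G_0|\le\eta,\qquad |G'-G_0'|\le\eta,\qquad 0\le G'\le\tfrac32,\qquad |G''|\le6m.\tag{4}$$
Moreover, $G_0'\ge1.44$ within distance $w$ of any $u_j$, and $G_0'\le1.485$ at distance at least $w/2$ from all $u_j$.

**The Tests:** Let $\rho_j$ be the joint density of the two quantiles that test $j$ compares. The test returns $x$ with probability $\int_{I_x\times I_x}\rho_j$.

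The density $\rho_j$ equals $h(h-1)$ times a multinomial probability. By Hoeffding's inequality, it is $e^{-\Omega(h)}$ whenever a coordinate is at least $0.1w$ away from its nominal value, $u_j-w$ or $u_j+w$. Hence $\rho_j\le\eta$ on $I_x\times I_x$ if $x$ does not touch race $j$. If $x$ holds race $j$, then test $j$ returns $x$ with probability at least $1-\eta$. For any set $J$ of opinions that touch no race, it follows that
$$\Psi_J\le(\tfrac32+\eta)p_J\ \text{ always},\qquad \Psi_J\le\eta\, p_J\ \text{ in a locked configuration}.\tag{5}$$

**Comparing Two Open Configurations:** Let $X$ and $X'$ be open, and put $M=\max_b|z_b-z_b'|$, over all cuts. In the rest of this section, primes on quantities attached to a configuration refer to $X'$.

For an interval $J$ of $\Sigma$, let $f_j(J)$ be the probability that test $j$ returns an opinion in $J$. Let $\Gamma_J\le\frac32p_J$ be the probability that the race step selects one. Then
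$$\Psi_J=\sum_j f_j(J)\prod_{l<j}(1-f_l(\Sigma))+\Gamma_J\prod_l(1-f_l(\Sigma)).$$
We have $f_j(J)\le\eta p_J$. The symmetric difference of $I_x\times I_x$ and $I'_x\times I'_x$ has area at most $4M(p_x+p'_x)$, and $\rho_j\le\eta$ on it. So $|f_j(J)-f'_j(J)|\le\eta(p_J+p'_J)M$. Substituting these bounds gives
$$|\Psi_J-\Gamma_J|\le\eta p_J,\tag{6}$$
$$|(\Psi_J-\Psi'_J)-(\Gamma_J-\Gamma'_J)|\le\eta(p_J+p'_J)M+\eta|\Gamma_J-\Gamma'_J|.\tag{7}$$
If $J$ is a cut $b$, then $\Gamma_J=G(z_b)$, and the right side of (7) is at most $\eta M$.

Suppose a node uses the same quantiles and coins in $X$ and $X'$. By the same area bound and (4), its two new opinions lie on different sides of a given cut with probability $O(M)$.

*Proof of Lemma 2.5.* By fixing its coins, we may assume that the adversary is deterministic. Set
$$\beta=\gamma/8,\qquad \lambda=\tfrac32-\tfrac{\beta}{10},\qquad \Lambda=\tfrac32+\tfrac{\beta}{10},\qquad \phi=Fn^{\beta-1}.$$
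Then $1.49<\lambda<\Lambda<1.51$ and $\phi_0=o(\phi)$. Let $T_0$ be the largest integer with $\phi\Lambda^{T_0}\le n^{-\beta}$. We have $T_0=\Theta(\log n)$ and $T_0\le2.5\ln n$, so $(\Lambda/\lambda)^{T_0}\le n^\beta$.

By (3) and (5), in a typical run the non-valid mass $\nu_t$ obeys $\nu_{t+1}\le\Lambda\nu_t+O(\phi_0)$ as long as $\nu_t<w$. Hence $\nu_t\le\phi\Lambda^t=o(1)$ for all $t\le T_0+1$. It remains to bound the probability that the run is typical and $X_0,\dots,X_{T_0}$ are all open. We may assume that $X_0$ is open.

**Surviving Cuts:** Call a cut *near* $u_j$ if its position is within $w$ of $u_j$. In a run as above, for each $j$ some cut lies within $0.9w$ of $u_j$ at time $T_0$. Since $\nu_{T_0}=o(1)$, some valid cut $b_j$ is then near $u_j$.

Fix valid cuts $b_1,\dots,b_m$. Let $\mathcal E$ be the event that the run is typical, $X_0,\dots,X_{T_0}$ are open, and each $b_j$ is near $u_j$ at time $T_0$. We will show that
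$$\Pr[\mathcal E]\le(CFn^{4\beta-1/2})^m+n^{-c-m-1}.\tag{8}$$
A union bound over the at most $(2k)^m$ choices of cuts then gives $O(n^{-\gamma m/2}+n^{-c-1})$, which proves the lemma.

On $\mathcal E$, every cut moves as $z^+=G_0(z)\pm\eta$, by (3), (4) and (6). The function $G_0$ is increasing, fixes $u_j$, and has slope at least $1.44$ near $u_j$. So a cut that is near $u_j$ at time $t+1$ was near $u_j$ at time $t$, with $|z-u_j|\le0.7|z^+-u_j|+\eta$. Iterating backwards gives
$$|z_{b_j}(t)-u_j|\le\eta\qquad\text{for all } t\le T_1:=T_0-\lceil\ln\ln n\rceil.\tag{9}$$

**Isolating $m$ Binomial Variables:** Call a node *$j$-free* if, in the first update, all its tests fail and its race step selects a quantile in $(u_j-3w,u_j-2w]$ or in $(u_j+2w,u_j+3w]$. We say that it goes *left* or *right*, respectively.

Let $\omega$ consist of the following data:

- the set of $j$-free nodes for each $j$, listed in a uniformly random order;
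- for each free node, two versions of its first-round choices, conditioned on going left and on going right;
- all other quantiles and coins, in all rounds.

Let $n_j$ be the number of $j$-free nodes. Let $q_j$ be the probability that such a node goes left, which is a constant in $(0,1)$. Given $\omega$, draw independent variables $B_j\sim\mathrm{Bin}(n_j,q_j)$, and send exactly the first $B_j$ of the $j$-free nodes left. This generates a run with the correct law.

Thus $\omega$ defines one run for each value of the vector $B$, and the adversary plays its strategy in each of them. For two such runs, put
$$\Delta_b(t)=z_b(t)-z'_b(t),\qquad M_t=\max_b|\Delta_b(t)|,\qquad D_t=\max_j|\Delta_{b_j}(t)|.$$

W.h.p., $\omega$ has the following two properties. First, $n_j=\Omega(n)$ for all $j$. Second, for every pair of runs, every cut $b$, and every $1\le t\le T_0$ at which both configurations are open,
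$$\Delta_b(t+1)=\Psi_b-\Psi'_b\pm O\big(\sqrt{M_t\log n/n}+\phi_0\big).\tag{10}$$
To see (10), note that before the corruptions $n\Delta_b(t+1)$ is a sum of $n$ conditionally independent terms in $\{-1,0,1\}$. Each is nonzero with probability $O(M_t)$. Bernstein's inequality applies, and there are only $n^{O(1)}$ pairs of runs, rounds and distinguishable cuts.

Fix such an $\omega$. We claim that *any two vectors $B,B'$ whose runs both satisfy $\mathcal E$ have $\|B-B'\|_\infty<2Fn^{4\beta}$.* Each value of $B_j$ has probability $O(1/\sqrt n)$, so this claim implies (8).

**Two Runs Drift Apart:** Suppose that $B$ and $B'$ violate the claim. Let
$$A=20m,\qquad K=A+2,\qquad \sigma=n^{-3\beta/2},\qquad \theta_1=\sigma,\qquad \theta_{t+1}=(\Lambda/\lambda)\theta_t+\sigma.$$
Then $\theta_t\le T_0\sigma n^\beta=o(1)$ for $t\le T_0$. We prove by induction that for $1\le t\le T_1$:

1. $D_t\ge\lambda^{t-1}\phi n^{3\beta}$.
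2. $M_t\le KD_t$.
3. Every cut $b$ that is near $u_j$ in the first run satisfies $|\Delta_b-\Delta_{b_j}|\le(A|z_b-z_{b_j}|+\theta_t)D_t$ at time $t$.

Statement 2 ensures that the other cuts cannot cancel the growth of $D_t$ through the tests. Statement 3 is needed to maintain statement 2.

*The case $t=1$.* Consider the two runs just after the first update. Every cut that is near $u_j$ in $X_0$ differs by exactly $(B_j-B'_j)/n$. No cut differs by more than $\|B-B'\|_\infty/n$, because the intervals $[u_j-3w,u_j+3w]$ are disjoint. The corruptions change each difference by at most $2F/n$. So $D_1\ge Fn^{4\beta-1}=\phi n^{3\beta}$ and $M_1\le 2D_1$. A cut near $u_j$ at time 1 was near $u_j$ at time 0, so it satisfies $|\Delta_b-\Delta_{b_j}|\le4F/n\le\sigma D_1$.

Now assume the three statements at time $t<T_1$, and drop the index $t$. Since $D\ge Fn^{4\beta-1}$ and $M\le KD$, the error term in (10) is at most $\sigma D/3$. Together with (7), this gives for every cut
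$$\Delta_b^+=G(z_b)-G(z_b')\pm\eta D.\tag{11}$$

*Statement 1.* By (4) and (9), $G'\ge\frac32-\eta$ between $z_{b_j}$ and $z'_{b_j}$. So (11) gives $D^+\ge\lambda D$.

*Statement 3.* Let $b$ be near $u_j$ at time $t$, and let $J$ be the set of opinions between the cuts $b$ and $b_j$. Write $p=p_J=|z_b-z_{b_j}|$ and $e=|p_J-p'_J|=|\Delta_b-\Delta_{b_j}|$. Up to sign,
$$\Gamma_J-\Gamma'_J=G(z_b)-G(z_{b_j})-G(z'_b)+G(z'_{b_j}).$$
Replacing $z'_b$ by $z_b-\Delta_{b_j}$ costs at most $\frac32e$. What remains is a mixed second difference of $G$. By (4),
$$|\Gamma_J-\Gamma'_J|\le\tfrac32e+6m\,pD.$$
We now use (7) and (10), together with $p'_J\le p+e$ and $M\le\min\{1,KD\}$. This gives
$$e^+\le\Lambda e+7m\,pD+\tfrac23\sigma D\le(\Lambda A+7m)\,pD+(\Lambda\theta_t+\tfrac23\sigma)D.$$

Both cuts are near $u_j$, so $\Psi_J\ge(1.44-\eta)p$ by (4) and (6). By (3), it follows that $p^+\ge1.4p-\phi$. We also have $\Lambda A+7m\le1.4\lambda A$, $\lambda D\le D^+$ and $A\phi\le\sigma/3$. Hence
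$$e^+\le(Ap^++\theta_{t+1})D^+.\tag{12}$$
Every cut near $u_j$ at time $t+1$ was near $u_j$ at time $t$, so statement 3 follows.

*Statement 2.* If $b$ is near some $u_j$ at time $t$, then (12) gives $|\Delta_b^+|\le(A+2)D^+$. Otherwise, note that $M\le KD\le w/2$ by (9). So the whole segment from $z_b$ to $z'_b$ is at distance at least $w/2$ from every $u_j$. By (11),
$$|\Delta_b^+|\le(1.485+\eta)KD\le\lambda KD\le KD^+.$$
This completes the induction.

Finally, $\phi\Lambda^{T_0}>n^{-\beta}/\Lambda$ and $\lambda^{T_0}\ge n^{-\beta}\Lambda^{T_0}$. So statement 1 gives $D_{T_1}\ge n^{\beta}/(\ln n)^{O(1)}>1$, which is impossible. This proves the claim, and with it the lemma. ∎

## Appendix A: Remaining Details of the Analysis

### A.1 Properties (P1) and (P4)

We use the following form of the symmetry-breaking argument of [5].

**Lemma A.1.** *Let $Y_t\in[0,\infty]$ be an adapted process for which $\infty$ is absorbing. Let $0<a_0<1$ and $y_0\ge1$ be constants. Suppose that, conditioned on the past:*

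- *if $Y_t<y_0$, then $Y_{t+1}\ge y_0$ with probability at least $a_0$;*
- *if $y_0\le Y_t<\infty$, then $Y_{t+1}\ge\frac54Y_t$ with probability at least $1-e^{-a_0Y_t^2}$.*

*Then $\Pr[Y_t<(5/4)^{t/2-1}]\le Ce^{-at}$ for all $t$.*

*Proof.* Say that a step fails if the relevant event does not occur. After $i$ consecutive steps without failure, the next step fails with probability at most $\varepsilon_i$, where $\varepsilon_0=1-a_0$ and $\varepsilon_i=\exp(-a_0(5/4)^{2i-2})$ for $i\ge1$. By declaring additional failures at random, we make these probabilities exact.

The failures then form a terminating renewal process, in which a gap has length $\ell$ with probability $r_\ell=\varepsilon_{\ell-1}\prod_{i<\ell-1}(1-\varepsilon_i)$. The series $\sum_\ell r_\ell\zeta^\ell$ converges for all $\zeta$. At $\zeta=1$ it equals $1-\prod_i(1-\varepsilon_i)<1$, so it is also below 1 for some $\zeta>1$. It follows that $\sum_s\zeta^s\Pr[\text{step }s\text{ fails}]=O(1)$. Thus, with probability $1-O(\zeta^{-t/2})$, no step after $t/2$ fails, and then $Y_t\ge(5/4)^{t/2-1}$. ∎

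*Proof of Lemma 2.1.* If a cut has count $N$ before an update, its new count is a sum of $n$ independent indicators, with mean $ng(N/n)$.

Suppose $\delta_t\ge22\sqrt n$. After the next corruptions, this mean lies on the same side of $n/2$, at distance at least
$$\tfrac{11}8\min\{\delta_t-\sqrt n,\ n/4\}\ge\min\{\tfrac54\delta_t,\ n/4\}+\delta_t/16.$$
By Hoeffding's inequality, with probability at least $1-\exp(-\delta_t^2/(128n))$, the cut keeps its side and $\delta_{t+1}\ge\min\{\frac54\delta_t,n/4\}$. Summing these failure probabilities proves (b).

If $\delta_t<22\sqrt n$, the new count has variance $\Omega(n)$. By the Berry–Esseen theorem, $\delta_{t+1}\ge22\sqrt n$ with probability $\Omega(1)$. Apply Lemma A.1 to $Y_t=\delta_t/\sqrt n$, set to $\infty$ once the offset has reached $n/4$. From then on, the offset drops below $n/4$ with probability only $e^{-\Omega(n)}$ per round. This proves (a).

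By (a), w.h.p. the smaller side of the cut has $N\le n/4$ nodes after $O(\log n)$ rounds. We have $g(u)\le0.7u$ for $u\le0.26$. So by Chernoff's bound, w.h.p. this side has at most $0.8N+O(F+\log n)$ nodes one round later. Iterating proves (c). ∎

*Proof of Lemma 2.4.* Choose the valid opinions so that a non-valid one lies between any two of them. By (1), there is a constant $x_0\ge 1$ such that the window $V=\{r:|r-n/2|\le x_0\sqrt n\}$ has $\pi_j(V)\ge1/2$ for all $j\le T$.

Suppose first that $k$ is below a large constant. Some interval of $F$ ranks in $V$ has $\pi_T$-measure $\Omega(F/\sqrt n)$. Start with two opinions whose boundary is just below this interval. The adversary gives the nodes in the interval an intermediate opinion and then stops. This yields $\Pr[\mathcal N]=\Omega(F/\sqrt n)$.

**The Configuration for Large $k$:** We may assume $k\le\sqrt n$, since this changes $\log k$ by only a constant factor. Give $s=\lceil\sqrt{n/k}\rceil$ nodes to each of the $k-2$ inner opinions. Split the remaining nodes evenly between the two outer opinions. The adversary will write only non-valid opinions, and only in the first $t_0=\lfloor\frac18\log_2k\rfloor$ rounds.

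An update at most triples the expected support of an opinion, and $s\ge n^{1/4}$. So w.h.p., throughout these rounds, each inner opinion has at most $4^{t_0}s\le L:=2\sqrt n\,k^{-1/4}$ nodes. By (P1b) with $x=\sqrt k/3$, the outer opinions stay out of $V$ with probability at least $3/4$. Call the intersection of these two events *good*. It has probability at least $1/2$.

**A Profitable Corruption:** Call rank $r$ *available* unless ranks $r-1$ and $r$ hold the same valid opinion. A non-valid opinion can be inserted at any available rank. Let $\pi=\pi_j$ be the current law, and let $\pi^*$ be its maximum over the available ranks.

On the good event, each $r\in V$ has an available rank in $[r-L,r]$. By (2), $\sum_i|\pi(i+1)-\pi(i)|\le C/\sqrt n$. Summing over $V$ gives
$$\tfrac12\le\pi(V)\le|V|\,\pi^*+L\cdot C/\sqrt n .$$
Since $k$ is large, it follows that $\pi^*=\Omega(1/\sqrt n)$.

Now move the node of rank $n$ to the best available rank. By (1) and (2), this increases $\Phi$ by at least $\pi^*-C(\sqrt{\Phi/n}+1/n)$. So there is a constant $\varepsilon>0$ such that, on the good event, a gain of $\varepsilon/\sqrt n$ is possible whenever $\Phi<\varepsilon$.

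The adversary makes corruptions that gain at least $\varepsilon/\sqrt n$ whenever it can, and makes no others. Then $\Phi$ is a submartingale. On the good event, either $\Phi$ reaches $\varepsilon$, or the total gain is at least $\varepsilon Ft_0/\sqrt n$. One of these two outcomes has probability at least $1/4$. Hence $\Pr[\mathcal N]\ge\frac\varepsilon4\min\{1,Ft_0/\sqrt n\}$. ∎

### A.2 Properties (P6) and (P7)

*Proof of Lemma 2.6.* By (3), it suffices to find an opinion $x$ and a race $j$ with
$$\Psi_{\{y<x\}}\le u_j-1.2w,\qquad \Psi_{\{y>x\}}\le1-u_j-1.2w.\tag{13}$$
Let $\tau_j$ be the probability that test $j$ is the first to return an opinion, and put $\tau=\sum_j\tau_j$.

If $x$ touches race $j$, then by (4) the race step selects an opinion below $x$ with probability at most $u_j-1.3w$. It selects one above $x$ with probability at most $1-u_j-1.3w$. So if $\tau\le w/10$, any touched race gives (13).

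Otherwise, take the smallest $j\ge1$ with $\tau_1+\dots+\tau_j\ge\tau j/m$. Then
$$\sum_{l<j}\tau_l\le\tau(u_j-5w),\qquad \sum_{l>j}\tau_l\le\tau(1-u_j-5w),\qquad \tau_j\ge\frac\tau m>\frac{w}{10m}.$$
An untouched race has $\tau_j\le\eta$, so some opinion $x$ touches race $j$. Opinions below $x$ touch no race $l\ge j$. Hence
$$\Psi_{\{y<x\}}\le(1-\tau)(u_j-1.3w)+\tau(u_j-5w)+\eta\le u_j-1.2w.$$
The second half of (13) is symmetric. ∎

*Proof of Lemma 2.7.* In a typical run, all later configurations are locked, by (P6). By (3) and (5), the currently small opinions go from total mass $p$ to at most $\eta p+O(\phi_0)<w$ in one round. So small opinions stay small. The set of large opinions is never empty, has at most $10m$ members, and can only shrink. Once it has been unchanged for $O(\log n)$ rounds, the small opinions have mass $O(\phi_0)$, and this persists until the set shrinks again.

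It therefore suffices to consider large opinions $x_1<\dots<x_r$ with $r\ge2$, where the small opinions have mass $O(\phi_0)$. We show that w.h.p. some $x_i$ becomes small within $O(\log n)$ rounds.

For $i<r$, let $z_i$ be the position of the cut $\{y\le x_i\}$, and put $z_0=0$. Call the configuration *balanced* if each $x_i$ is adopted with probability at least $w/2$. If it is not balanced, then some $x_i$ is small in the next round of a typical run.

**The Shape of a Balanced Configuration:** We claim that $r\le m$, and that $z=(z_1,\dots,z_{r-1})$ lies in the box
$$Z=\{z:\ |z_i-u_i-w|\le0.1w\ \text{ for all } i<r\}.$$
Suppose the bound holds for all indices below $i$. The interval of $x_i$ starts at $z_{i-1}+O(\phi_0)$, so $x_i$ touches no race before $i$. By (5), it must touch some race. So $i\le m$, and for $i<r$ we get $z_i\ge u_i+0.9w$.

If $i<r$ and $z_i>u_i+1.1w$, then $x_i$ holds race $i$, while $x_r$ touches no race up to $i$. Then $x_r$ is adopted with probability at most $\eta$, which contradicts balance. This proves the claim.

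**Expansion:** For $z\in Z$, consider the configuration that consists only of $x_1,\dots,x_r$ and has positions $z$. Let $\Psi(z)$ be the vector of expected positions after its update. Each node takes $O(1)$ samples, so the small opinions alter these expectations by only $O(\phi_0)$.

Up to an event of probability $e^{-\Omega(h)}$, test $r$ returns $x_r$, and each test $l<r$ returns $x_l$ if its upper quantile is at most $z_l$ and fails otherwise. Let $\psi_l$ be the distribution function of that quantile. Then on $Z$,
$$\Psi_i(z)=1-\prod_{l\le i}(1-\psi_l(z_l))\pm e^{-\Omega(h)}.\tag{14}$$

The error in (14) is a polynomial in $z$ of degree at most $(m+1)h$. Markov's inequality states that a polynomial $P$ of degree $d$ on an interval of length $\ell$ satisfies $\max|P'|\le(2d^2/\ell)\max|P|$. Applying it in each coordinate shows that the error is $\eta$-Lipschitz on $Z$.

By (14), a balanced configuration lies in the smaller box
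$$Z_0=\{z\in Z:\ w/4\le\psi_l(z_l)\le1-w/4\ \text{ for all } l<r\}.$$
Each $\psi_l$ is a Beta distribution function whose two parameters are $\Theta(h)$. By Stirling's formula, its standardized density converges locally uniformly to the normal density. So $\psi_l'=\Omega(\sqrt h)$ on $Z_0$, with a constant that depends only on $m$.

On $[w/4,1-w/4]^{r-1}$, the map $(y_l)_l\mapsto(1-\prod_{l\le i}(1-y_l))_i$ is inverted by taking ratios of consecutive products. The Lipschitz constant of this inverse depends only on $m$. For large $h$ we conclude that, in the maximum norm,
$$\|\Psi(z)-\Psi(z')\|\ge2\|z-z'\|\qquad\text{for all } z,z'\in Z_0.\tag{15}$$

**Escape:** Put $Y_t=\sqrt n\,\|\Psi(z(t))-z(t)\|$. Set $Y_t=\infty$ from the first time that $z(t)\notin Z_0$, or some $x_i$ is small, or the small opinions exceed their bound $O(\phi_0)$.

Before that time, $z^+=\Psi(z)+\xi$. Each coordinate of $n\xi$ is a centered binomial variable plus a term $O(n\phi_0)=o(\sqrt n)$. If $z^+\in Z_0$, then (15) gives
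$$\|\Psi(z^+)-z^+\|\ge2\|z^+-z\|-\|\xi\|\ge2\|\Psi(z)-z\|-3\|\xi\|.$$
By Hoeffding's inequality, the second hypothesis of Lemma A.1 holds for a large constant $y_0$.

By (15) again, the points of $Z_0$ with $Y<y_0$ form a set of diameter at most $2y_0/\sqrt n$. The value $nz_1^+$ is within $F$ of a binomial variable with variance $\Omega(n)$. So $z^+$ avoids this set with probability $\Omega(1)$, which is the first hypothesis.

Finite values of $Y_t$ are at most $\sqrt n$. Lemma A.1 therefore gives $Y_t=\infty$ within $O(\log n)$ rounds, w.h.p. In a typical run, some $x_i$ is small at most one round later. ∎
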